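# One counting argument for compressed gradient methods: from one node to many

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient compression saves bits in each iteration, and its value depends on how many extra iterations it costs. Khirirat, Magnússon, Aytekin and Johansson gave nine data-dependent bounds on this cost, covering three compressors on non-convex, convex and strongly convex problems. We replace their analysis by one descent lemma and one sum. Eight bounds follow with the original step-sizes and constants, one of them after restoring a missing square. The ninth is false as printed. We give a counterexample, prove a corrected bound, and recover the printed one wherever the original argument is valid.

## 1 Introduction

When a model is trained on several machines, exchanging gradients can cost more than computing them. A common remedy is to sparsify or quantize each gradient before it is sent [2, 3]. The Communication-aware Adaptive Tuning (CAT) framework of Khirirat et al. [1] chooses the compression level afresh at every iteration. Its main theoretical result is that compression multiplies the usual iteration complexity by a factor that depends on the gradients actually encountered. This is Table 1 and Theorems 1–3 of the preprint [1], where it is derived from six lemmas and nine separate calculations.

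Shorter arguments are known for parts of the result. Beznosikov et al. [4] treat biased compressors on strongly convex functions. Ajalloeian and Stich [5] handle bias and noise together, for non-convex and Polyak–Łojasiewicz functions. The shortest route we know to all nine bounds combines their analysis with two others: a distance recursion for the stochastic convex case [6, 7], and the classical reciprocal recursion for the deterministic convex case [8]. Cartis and Scheinberg [9] unify the three function classes through progress measures and random hitting times. The recent review [10] also bounds expected stopping times from a general descent inequality, but keeps a separate analysis for the sharper stochastic convex bound.

**Contributions:** We prove the whole result by a single count, in which all three compressors obey the same formula $N\ge A_\epsilon/\theta$. Compared with the routes above, three pieces of work disappear.

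- There is no error floor, so we do not unroll a noisy recursion, sum a geometric series, or divide the accuracy between two terms.
- There are no random stopping times.
- Function values and distances are controlled by the same one-step estimate.

The proof occupies Appendices A and B and quotes only the textbook inequality (1). Its ingredients are not new. The three concave progress measures are those of [9], up to affine changes. Condition (9) on the deterministic steps is the defining condition of the class $\mathbb B^2(\theta,1)$ in [4]. Step-size rules like (4) appear in [5], and the use of a general smooth Lyapunov function goes back to Polyak and Tsypkin [11]. Each deterministic bound already has a short proof on its own. Our saving comes from arranging the argument so that it also proves the stochastic bounds, with their exact constants.

**Notation:** Norms are Euclidean and $t_+=\max\{t,0\}$. A function $\Phi$ is $L$-smooth if its gradient is $L$-Lipschitz. In that case [8, Lemma 1.2.3], for all $x,p\in\mathbb R^d$,

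$$\Phi(x)-\Phi(x-p/L)\ \ge\ \frac1{2L}\Big(2\langle\nabla\Phi(x),p\rangle-\|p\|^2\Big).\tag{1}$$

The objective $F$ is $L$-smooth, with minimizer $x^\star$ and minimum $F^\star$. It is $\mu$-strongly convex if $F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac\mu2\|y-x\|^2$ for all $x,y$, and then $\kappa=L/\mu\ge1$. For iterates starting from a fixed $x^0$, put

$$V_i=\mathbf E F(x^i)-F^\star,\qquad G_i=\mathbf E\|\nabla F(x^i)\|^2,\qquad D_i=\mathbf E\|x^i-x^\star\|^2,\qquad \epsilon_0=V_0 .$$

We write $\mathbf E_i$ for expectation given the history up to $x^i$.

## 2 Background

Three elementary inequalities relate the gradient $g=\nabla F(x)$ to the gap $v=F(x)-F^\star$:

$$\|g\|^2\le 2Lv,\qquad v\le\langle g,x-x^\star\rangle\ \ \text{(convex)},\qquad 2\mu v\le\|g\|^2\ \ \text{(strongly convex)}.\tag{2}$$

The first is (1) with $\Phi=F$ and $p=g$. The second is the tangent inequality. The third follows from $v\le\langle g,x-x^\star\rangle-\frac\mu2\|x-x^\star\|^2\le\|g\|^2/(2\mu)$.

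### 2.1 Gradient Compression

We recall the three methods of [1], writing $g=\nabla F(x^i)$. The sparsity budget $T=T^i$ may be chosen by CAT or by any other rule. Each ratio below is evaluated at the budget actually used. The deterministic methods stay at $x^i$ if $g=0$.

**Sparsification (S).** Let $Q_T(g)$ keep the $T$ entries of $g$ of largest magnitude and set the others to zero. The update and the assumption are

$$x^{i+1}=x^i-\frac1L Q_T(g),\qquad \alpha^i:=\frac{\|Q_T(g)\|^2}{\|g\|^2}\ge\bar\alpha>0 .$$

**Sparsification with quantization (S+Q).** Let $z$ contain the signs of those $T$ entries and zeros elsewhere, and let $Q_T(g)=\|g\|z$. The update and the assumption are

$$x^{i+1}=x^i-\frac{\sqrt{\beta^i}}{\sqrt T L}\,Q_T(g),\qquad \beta^i:=\frac{\langle g,z\rangle^2}{T\|g\|^2}\ge\bar\beta>0 .$$

**Stochastic sparsification on $n$ nodes (SS).** Here $F=\frac1n\sum_j f_j$. Node $j$ draws a stochastic gradient $g_j$ with

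$$\mathbf E_i g_j=\nabla f_j(x^i),\qquad \mathbf E_i\|g_j-g\|^2\le\sigma^2 .$$

It keeps each nonzero coordinate with a positive probability and divides it by that probability. Given the history and $g_j$, the resulting vector $q_j$ has mean $g_j$ and second moment $\|g_j\|^2/\omega_j^i$. The update and the assumption are

$$x^{i+1}=x^i-\frac\gamma n\sum_{j=1}^n q_j,\qquad \omega_j^i\ge\bar\omega\in(0,1].$$

As in the proofs of [1], $\omega^i_j$ refers to the vector that is actually compressed. We need neither independence between nodes nor smoothness of the individual $f_j$.

### 2.2 Key Idea: Let the Remaining Error Pay for the Noise

The usual analysis carries $\sigma^2$ through all iterations and makes the accumulated noise small at the end. A complexity bound, however, only has to control a run that has not yet reached its target. On such a run the expected descent is large enough to absorb the noise, and the stochastic method progresses like a deterministic one.

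We make this comparison after taking expectations. It then involves only the numbers $V_i$, $G_i$ and $D_i$, which is why no stopping time is needed.

## 3 Dynamic Compression: One Lemma & One Count

Each method is described by an efficiency $\theta$ and a noise level $\eta$. Set

$$\theta=\bar\alpha\ \text{ for S},\qquad \theta=\bar\beta\ \text{ for S+Q},\qquad \theta=L\gamma\ \text{ for SS},\qquad c=\frac{\theta}{2L}.\tag{3}$$

For S and S+Q, let $\eta=0$. For SS, let $\eta>0$ and require

$$0<\gamma\le\frac{\bar\omega}{2L}\min\Big\{1,\frac{\eta}{\sigma^2}\Big\},\tag{4}$$

where the minimum is $1$ if $\sigma=0$.

**Lemma 1.** *All three methods satisfy*

$$V_i-V_{i+1}\ge c\,\big(G_i-(\eta-G_i)_+\big).\tag{5}$$

*If $F$ is convex, SS also satisfies*

$$D_i-D_{i+1}\ge c\,(2V_i-\eta/L).\tag{6}$$

Thus the noise vanishes from (5) whenever $G_i\ge\eta$. It remains to match $\eta$ to the target accuracy, which is done in Table 1.

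**Table 1.** Parameters for Theorem 1. Every method reaches accuracy $\epsilon$ once $N\ge A_\epsilon/\theta$.

| | Non-convex | Convex | Strongly convex |
|---|---|---|---|
| $A_\epsilon$ | $2L\epsilon_0/\epsilon$ | $2LR^2/\epsilon$ | $\kappa\log(\epsilon_0/\epsilon)$ |
| $\eta$ for SS | $\epsilon$ | $L\epsilon$ | $2\mu\epsilon$ |

**Theorem 1.** *Let $\epsilon>0$, and let $N\ge1$ be an integer with $N\ge A_\epsilon/\theta$. For SS, assume (4) with $\eta$ from Table 1.*

1. ***Non-convex:*** *All three methods satisfy $\min_{0\le i<N}\mathbf E\|\nabla F(x^i)\|^2\le\epsilon$.*
2. ***Convex:*** *Let $F$ be convex. For S and S+Q, if $\|x^i-x^\star\|\le R$ for all $i$, then $F(x^N)-F^\star\le\epsilon$. For SS, if $\|x^0-x^\star\|\le R$, then $\mathbf EF\big(\frac1N\sum_{i=0}^{N-1}x^i\big)-F^\star\le\epsilon$.*
3. ***Strongly convex:*** *If $F$ is $\mu$-strongly convex, all three methods satisfy $\mathbf EF(x^N)-F^\star\le\epsilon$.*

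### 3.1 Recovering the bounds for CAT

With $\theta=\bar\alpha$ and $\theta=\bar\beta$, Theorem 1 is exactly Theorems 1 and 2 of [1]. For SS, the step-size

$$\gamma=\frac{\bar\omega}{2L\,(1+2\sigma^2/\eta)}\qquad\text{satisfies (4) and gives}\qquad \frac{A_\epsilon}\theta=\frac2{\bar\omega}\Big(1+\frac{2\sigma^2}\eta\Big)A_\epsilon .\tag{7}$$

With $\eta=\epsilon$ and $\eta=L\epsilon$, these are the step-sizes and counts in parts 1 and 2 of Theorem 3 of [1]. In part 1 we obtain the stated factor $2/\bar\omega$, whereas the original proof ends with $4/\bar\omega$. The statement of part 2 omits the square on $\|x^0-x^\star\|$; we follow its proof and Table 1 of [1], which both have it. Part 3 is the subject of the next section.

The other rows of that table are special cases. Without compression, $\bar\alpha=\bar\omega=1$. For a fixed budget $T$ one may take $\bar\alpha=T/d$, since the $T$ largest squared entries carry at least that share of $\|g\|^2$. One may also take $\bar\omega=T/d$, since uniform probabilities attain this value and the optimized probabilities of [1] do at least as well.

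## 4 Stochastic Sparsification + Strong Convexity: A Correction

Part 3 of Theorem 3 of [1] claims $V_N\le\epsilon$ for

$$\gamma=\frac{\bar\omega}{2}\cdot\frac1{2\sigma^2/(\mu\epsilon)+L},\qquad N\ge\frac{2\kappa}{\bar\omega}\Big(1+\frac{2\sigma^2}{\mu\epsilon L}\Big)\log\frac{2\epsilon_0}\epsilon .\tag{8}$$

Its proof asserts that the error floor $L\gamma\sigma^2/\big(2\mu(\bar\omega-L\gamma)\big)$ is at most $\epsilon/2$. Substituting $\gamma$ shows that this holds exactly when $(1-4/L)\sigma^2\le\mu\epsilon$.

The same $\gamma$ satisfies (4) with $\eta=2\mu\epsilon$ exactly when $(1-4/L)\sigma^2\le2\mu\epsilon$. Hence Theorem 1 proves the printed claim wherever the original argument is valid, and in particular whenever $L\le4$. For arbitrary parameters, (7) with $\eta=2\mu\epsilon$ gives the corrected statement: $V_N\le\epsilon$ holds for

$$\gamma=\frac{\bar\omega}{2L\,\big(1+\sigma^2/(\mu\epsilon)\big)},\qquad N\ge\frac{2\kappa}{\bar\omega}\Big(1+\frac{\sigma^2}{\mu\epsilon}\Big)\log\frac{\epsilon_0}\epsilon .$$

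The next result shows that a correction is unavoidable, and that (8) is valid for a different measure of error.

**Proposition 1.**

*(a) There is a one-dimensional quadratic problem for which $V_N>\epsilon$ at the smallest $N$ allowed by (8), whatever the step-size.*

*(b) Let $F$ be $\mu$-strongly convex. If (8) holds with $\epsilon_0$ replaced by $\|x^0-x^\star\|^2$, then $\mathbf E\|x^N-x^\star\|^2\le\epsilon$.*

## 5 Conclusions

The complexity bounds for CAT share one explanation. A nonnegative quantity starts at no more than $A_\epsilon/(2L)$ and, until the target is met, loses at least $\theta/(2L)$ per iteration on average. The function class determines the first number. The compressor and the step-size determine the second.

## References

[1] S. Khirirat, S. Magnússon, A. Aytekin and M. Johansson. A flexible framework for communication-efficient machine learning: from HPC to IoT. arXiv:2003.06377, 2020. A conference version appeared at AAAI 2021; our numbering and corrections refer to the preprint.

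[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

[3] J. Wangni, J. Wang, J. Liu and T. Zhang. Gradient sparsification for communication-efficient distributed optimization. *NeurIPS*, 2018.

[4] A. Beznosikov, S. Horváth, P. Richtárik and M. Safaryan. On biased compression for distributed learning. *Journal of Machine Learning Research* 24, 2023.

[5] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[6] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23(4), 2013.

[7] S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

[8] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[9] C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Mathematical Programming* 169, 2018.

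[10] A. S. Berahas, L. Cao and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

[11] B. T. Polyak and Ya. Z. Tsypkin. Pseudogradient adaptation and training algorithms. *Automation and Remote Control* 34, 1973.

# Appendix

## A Proof of Lemma 1

Write the update as $x^{i+1}=x^i-p/L$, and let $g=\nabla F(x^i)$.

For S we have $p=Q_T(g)$. For S+Q we have $p=\langle g,z\rangle z/T$, with $\|z\|^2\le T$. In both cases

$$\|p\|^2\le\langle g,p\rangle\qquad\text{and}\qquad\langle g,p\rangle\ge\theta\|g\|^2,\tag{9}$$

so (1) with $\Phi=F$ gives (5).

For SS we have $p=\frac\theta n\sum_jq_j$, so $\mathbf E_ip=\theta g$. Moreover,

$$\mathbf E_i\|p\|^2\le\frac{\theta^2}{\bar\omega n}\sum_j\mathbf E_i\|g_j\|^2=\frac{\theta^2}{\bar\omega}\Big(\|g\|^2+\frac1n\sum_j\mathbf E_i\|g_j-g\|^2\Big)\le\frac\theta2\big(\|g\|^2+\eta\big).$$

The first step uses convexity of $\|\cdot\|^2$ and $\omega^i_j\ge\bar\omega$. The second uses $\sum_j\mathbf E_i(g_j-g)=0$. The third uses the variance bound and (4). Since $\nabla F$ is Lipschitz, this estimate also shows by induction that the iterates have finite second moments. Now (1) gives, for every $L$-smooth $\Phi$,

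$$\mathbf E\Phi(x^i)-\mathbf E\Phi(x^{i+1})\ge c\;\mathbf E\Big[2\langle\nabla\Phi(x^i),g\rangle-\tfrac12\big(\|g\|^2+\eta\big)\Big].\tag{10}$$

For $\Phi=F$, the right side is $c\big(G_i-\frac12(\eta-G_i)\big)$, which gives (5). For $\Phi=\frac L2\|\cdot-x^\star\|^2$ and convex $F$, it is at least $c\,(2LV_i-LV_i-\eta/2)$ by (2), which gives (6). ∎

## B Proof of Theorem 1

Suppose that the conclusion fails at $N$. We show that $N<A_\epsilon/\theta$.

If the conclusion concerns the last iterate, then $V_i>\epsilon$ for all $i\le N$. For S and S+Q this holds because $V_i$ is nonincreasing. For SS it holds because (5), (2) and $\eta=2\mu\epsilon$ give $V_{i+1}-\epsilon\le(1-\theta/\kappa)(V_i-\epsilon)$, with $\theta/\kappa\le\frac12$.

Apart from the convex case of SS, we therefore have $G_i\ge\eta$ for all $i<N$. Indeed, either $\eta=0$, or $G_i>\epsilon=\eta$, or $G_i\ge2\mu V_i>2\mu\epsilon=\eta$. So (5) reads $V_i-V_{i+1}\ge cG_i$, and every differentiable increasing concave $\psi$ satisfies

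$$\psi(V_i)-\psi(V_{i+1})\ \ge\ \psi'(V_i)(V_i-V_{i+1})\ \ge\ c\,\psi'(V_i)\,G_i .$$

This proves $P_i-P_{i+1}\ge c\,r_i$ in the first three rows below. In the last row, the same inequality is (6) with $\eta=L\epsilon$.

| Case | $P_i$ | $r_i$ | Lower bound on $r_i$ for $i<N$ |
|---|---|---|---|
| Non-convex | $V_i/\epsilon$ | $G_i/\epsilon$ | $>1$, since the conclusion fails |
| Strongly convex | $\frac1{2\mu}\log(V_i/\epsilon)$ | $G_i/(2\mu V_i)$ | $\ge1$, by (2) |
| Convex, S and S+Q | $R^2(1/\epsilon-1/V_i)$ | $R^2G_i/V_i^2$ | $\ge1$, by (2) and Cauchy–Schwarz |
| Convex, SS | $D_i/\epsilon$ | $2V_i/\epsilon-1$ | mean $>1$, since failure and Jensen give $\frac1N\sum_{i<N}V_i>\epsilon$ |

In every row $P_0\le A_\epsilon/(2L)$ and $P_N\ge0$, and in the two middle rows $P_N>0$. Summing over $i<N$ gives

$$\frac{A_\epsilon}{2L}\ \ge\ P_0\ \ge\ P_N+c\sum_{i<N}r_i\ >\ cN=\frac{\theta N}{2L}.\qquad∎$$

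## C Proof of Proposition 1

**(a)** Take $n=d=T=1$, so that nothing is compressed and $\bar\omega=1$. Let $F(x)=50x^2$, $x^0=1$ and $\epsilon=1$. Let the stochastic gradient be $100(x^i-\xi^i)$, where the $\xi^i$ are independent uniform signs. Then $L=\mu=\sigma=100$ and $\epsilon_0=50$, so (8) allows $N=\lceil6\log100\rceil=28$.

For any step-size, $x^{i+1}=(1-\theta)x^i+\theta\xi^i$ with $\theta=100\gamma$. Hence $x^N$ is a linear combination of the orthonormal random variables $1,\xi^0,\dots,\xi^{N-1}$, with coefficients $w_0,\dots,w_N$ that sum to $1$. By Cauchy–Schwarz,

$$V_N=50\sum_{k=0}^Nw_k^2\ \ge\ \frac{50}{N+1}=\frac{50}{29}>\epsilon .$$

**(b)** The step-size in (8) satisfies (4) with $\eta=L\mu\epsilon$. Apply (10) to $\Phi=\frac L2\|\cdot-x^\star\|^2$, using $\mathbf E\langle g,x^i-x^\star\rangle\ge V_i+\frac\mu2D_i$ and $G_i\le2LV_i$. After dropping a nonnegative multiple of $V_i$, we obtain

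$$D_{i+1}-\epsilon/2\le(1-\theta/\kappa)(D_i-\epsilon/2).$$

Thus $D_N\le\epsilon/2+e^{-N\theta/\kappa}D_0$. This is at most $\epsilon$ once $N\ge(\kappa/\theta)\log(2D_0/\epsilon)$, which is the count in (8) with $D_0$ in place of $\epsilon_0$. ∎
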